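# The Price of Changing Curvature in Decentralized Dynamic ADMM

Claude

*Autonomous unpublished manuscript*

***Abstract*—The dynamic alternating direction method of multipliers (ADMM) of Ling and Ribeiro tracks the minimizer of a time-varying sum of costs with one iteration per time slot. For strongly convex local costs, its error is bounded by the drifts of the minimizer and of the optimal gradients. We show that if the local costs are smooth and convex and only their sum is strongly convex, a third quantity enters: the drift $\nu$ of the local curvature. Let $\kappa$ and $\chi$ be the condition numbers of the costs and of the network. On every connected graph, a suitable constant penalty gives a steady state error, per unit of the first two drifts, of order at most $\min\{\kappa\chi,\ \chi+\sqrt{\kappa\chi}+\nu^{1/2}(\kappa\chi)^{3/4}+\nu^2\chi^2\}$. No constant penalty has a better worst-case order on vertex-transitive graphs whose smallest nonzero Laplacian eigenvalue has multiplicity $\ell\ge2$, provided that $\kappa\ge12$ and the dimension is at least $2\ell+3$. The loss comes from using fresh data. If the agents hold their costs fixed over blocks of slots and discard the other observations, the same iteration achieves order $\chi+\sqrt{\kappa\chi}$ for every $\nu$. A similar separation is proved for noiseless Gaussian scalar measurements on large regular expanders.**

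***Index Terms*—Alternating direction method of multipliers (ADMM), curvature drift, decentralized dynamic optimization, lower bounds.**

## I. Introduction

A network of $n$ agents must follow, as the time $k$ advances, the solution $\tilde x^*(k)\in\mathbb R^p$ of

$$\min_{\tilde x}\ \sum_{i=1}^n f_i^k(\tilde x),\tag{1}$$

where the convex cost $f_i^k$ is revealed only to agent $i$. Ling and Ribeiro [1] proposed to perform one ADMM iteration per slot, always on the newest costs. For strongly convex local costs, they bounded the steady state error by the drifts of the minimizer and of the local gradients at the minimizer. The Hessians may change arbitrarily between slots, within fixed bounds, without affecting this guarantee.

One of their experiments lies outside the theory. Each agent takes a single scalar measurement in a new random direction at every slot, so only the sum of the costs is strongly convex. The algorithm still tracks, with a longer delay. This paper asks whether the rate at which the local Hessians change remains irrelevant in that setting, and whether the newest cost is still the right one to use.

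For static problems with strongly convex local costs, linear convergence of the decentralized ADMM is proved in [2], and a square root dependence on the condition number is obtained for a node-based variant in [3]. Maros and Jaldén prove Q-linear convergence when only the sum is strongly convex [4]. They also prove mean square tracking for Markov-driven costs that occasionally lose strong convexity [5], which is the work closest to our question. Other time-varying splitting methods are studied in [6], [7]. The estimates in [1], [4], [5] rest on a contraction over one step, and such a contraction cannot distinguish slowly changing curvature from rapidly changing curvature.

We show that the distinction matters and determine its effect. Let $\nu$ be the change of the local curvature per slot, relative to the strong convexity of the sum. Let $\kappa$ and $\chi$ be the condition numbers of the costs and of the network. The governing quantity is

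$$T_*=\min\Big\{\kappa\chi,\ \ \chi+\sqrt{\kappa\chi}+\nu^{1/2}(\kappa\chi)^{3/4}+\nu^2\chi^2\Big\}.\tag{2}$$

We first recall the algorithm and add the option of holding the costs (Section II). We then prove that the error per unit drift is $O(T_*)$ for a suitable penalty, on every connected graph and for smooth convex local costs with a strongly convex sum (Theorem 1). A matching lower bound holds for every constant penalty on a class of vertex-transitive graphs that includes cycles, square tori, hypercubes and complete graphs, when $\kappa\ge12$ and $p$ is large enough (Theorem 2). Holding the costs removes both terms in $\nu$ (Theorem 3). The measurement model of [1] is analyzed in Section IV, and Section V concludes.

The contribution is the dependence on $\nu$, which to our knowledge has not been determined before. Two of our tools have earlier sources. Testing the gradient against a time average of the iterates is the multiplier technique of Zames and Falb [8], [9], which has time-varying versions in [10], [11]. Holding a cost over several iterations is used in [12] to let Nesterov's method build momentum.

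*Notation:* We write $|\cdot|$ for the Euclidean norm. For sequences, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $\ell_2$ norm and inner product, $(\sigma v)_k=v_{k-1}$ is the delay, $\Delta=I-\sigma$, and $*$ is convolution. The relation $A\lesssim B$ means $A\le CB$ for an absolute constant $C$.

## II. Problem Formulation and Algorithm Design

The agents form a connected undirected graph with $n\ge2$ nodes, neighborhoods $\mathcal N_i$, degrees $d_i$, and $m=\sum_id_i$ arcs. Let $D$, $L_o$ and $L_u=2D-L_o$ be the degree matrix, the Laplacian and the signless Laplacian, each extended by a Kronecker product with $I_p$. Let $\gamma_L$ be the smallest nonzero eigenvalue of $L_o$. The matrix

$$\Lambda=\tfrac12D^{-1/2}L_oD^{-1/2}$$

has spectrum in $[0,1]$. Its smallest nonzero eigenvalue is $\gamma$, and we set $\chi=1/\gamma\ge1$. On regular graphs, $\chi$ is exactly the network condition number of [1].

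Stack the local estimates in $x=[x_1;\dots;x_n]$ and put $f^k(x)=\sum_if_i^k(x_i)$ and $x^*(k)=[\tilde x^*(k);\dots;\tilde x^*(k)]$. With a penalty $c>0$, the dynamic ADMM [1, Proposition 1] is

$$\begin{aligned}\nabla f^k(x(k))+2cDx(k)&=cL_ux(k-1)-\phi(k-1),\\ \phi(k)&=\phi(k-1)+cL_ox(k),\end{aligned}\tag{3}$$

started from any $x(0)$ and any $\phi(0)$ with $\sum_i\phi_i(0)=0$. Given the second equation, the first is equivalent to

$$\nabla f^k(x(k))+cL_u[x(k)-x(k-1)]+\phi(k)=0.\tag{4}$$

Algorithm 1 adds a holding period $N$, and the choice $N=1$ gives (3). For every $N$, an agent performs one local minimization and one exchange per slot.

---
**Algorithm 1:** Dynamic ADMM with holding period $N$, at agent $i$

1. **for** $k=1,2,\dots$ **do**
2. If $N$ divides $k-1$, store $\bar f_i=f_i^k$.
3. Solve $\nabla\bar f_i(x_i(k))+2cd_ix_i(k)=c\sum_{j\in\mathcal N_i}[x_i(k-1)+x_j(k-1)]-\phi_i(k-1)$.
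4. Exchange $x_i(k)$ with the neighbors.
5. Set $\phi_i(k)=\phi_i(k-1)+c\sum_{j\in\mathcal N_i}[x_i(k)-x_j(k)]$.
6. **end for**
---

## III. Convergence Analysis

Costs are given for $k\ge0$, with $f^0$ serving only as a reference for the initial error. A local cost is determined, up to a constant, by the point $\tilde x^*(k)$, its gradient there, and its *shape*

$$q_i^k(v)=f_i^k(\tilde x^*(k)+v)-f_i^k(\tilde x^*(k))-\nabla f_i^k(\tilde x^*(k))^Tv.\tag{5}$$

We bound the drift of each of the three.

*Assumption 1 (Strongly Convex Sum):* Each $f_i^k$ is convex and has an $Md_i$-Lipschitz gradient. Each sum $\sum_if_i^k$ is $\mu m$-strongly convex. We write $\kappa=M/\mu\ge1$.

*Assumption 2 (Primal and Gradient Drift):* For all $k\ge1$,

$$|\tilde x^*(k)-\tilde x^*(k-1)|+\frac{|\nabla f^k(x^*(k))-\nabla f^{k-1}(x^*(k-1))|}{c\sqrt{2m\gamma_L}}\le\rho.\tag{6}$$

*Assumption 3 (Curvature Drift):* For all $i$, $k\ge1$ and $v$,

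$$|\nabla q_i^k(v)-\nabla q_i^{k-1}(v)|\le\nu\mu d_i|v|.\tag{7}$$

On a regular graph, $\kappa$ is the local smoothness constant divided by the strong convexity constant of the average cost. The left side of (6) is the drift $g(k)$ of [1] divided by $\sqrt{cm}$. When all local costs share their minimizer, it is simply the speed of that minimizer.

For quadratic costs, (7) says that the Hessian of agent $i$ changes by at most $\nu\mu d_i$ per slot in operator norm. Assumption 1 implies (7) with $\nu=\kappa$, because cocoercivity places $\nabla q_i^k(v)$ within $Md_i|v|/2$ of $Md_iv/2$. Hence arbitrary variation of the curvature is included.

The tracking error and the *lag* of (3) are

$$e(k)=\Big(\frac1m\sum_id_i|x_i(k)-\tilde x^*(k)|^2\Big)^{1/2},\qquad\mathcal L(c)=\sup\ \limsup_{k\to\infty}\frac{e(k)}{\rho}.\tag{8}$$

The supremum is over $\rho>0$ and all cost sequences satisfying Assumptions 1–3, for a given graph, dimension, $\mu$, $M$ and $\nu$.

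We now normalize the iteration. Set

$$T=2c/\mu,\qquad a=\kappa/T,\qquad S=\Lambda^{1/2},\qquad B=(I-\Lambda)^{1/2}.$$

Let $P$ be the orthogonal projection onto $\ker\Lambda$ and $P^\perp=I-P$. Define $u_k=[z_k;\alpha_k]$, with $\alpha_k\in\operatorname{range}\Lambda$, by

$$\xi_k=\frac{D^{1/2}[x(k)-x^*(k)]}{\sqrt m},\qquad z_k=B\xi_k,\qquad S\alpha_k=\frac{D^{-1/2}[\phi(k)+\nabla f^k(x^*(k))]}{2c\sqrt m}.\tag{9}$$

The last equation is solvable because the blocks of $\phi(k)+\nabla f^k(x^*(k))$ sum to zero. We have $e(k)=|\xi_k|$, and $\sqrt{cm}\,|u_k|$ is the primal-dual distance used in [1].

For $v=[v_1;\dots;v_n]$, put $F_k(v)=(2cm)^{-1}\sum_iq_i^k(\sqrt{m/d_i}\,v_i)$. This function is convex, has an $a$-Lipschitz gradient, and attains its minimum value $0$ at the origin. Assumptions 1 and 3 give, respectively,

$$F_k(Pv)\ge\frac{|Pv|^2}{2T},\qquad|\nabla F_k(v)-\nabla F_{k-1}(v)|\le\frac\nu T|v|.\tag{10}$$

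Finally, define the map

$$\mathcal A_k([z;\alpha])=[B\xi;\ \alpha+S\xi],\qquad\text{where }\ \xi+\nabla F_k(\xi)=Bz-S\alpha.\tag{11}$$

The first lemma restates the standard estimates of [1], [2] in these variables.

*Lemma 1:* Under Assumptions 1 and 2, the iterates of (3) satisfy

$$u_k=\mathcal A_k(u_{k-1}+w_k),\qquad|w_k|\le\rho,\qquad e(k)\le|u_{k-1}+w_k|.\tag{12}$$

The map $\mathcal A_k$ is nonexpansive and fixes the origin. If $u^+=\mathcal A_k(u)$ and $\xi$ is as in (11), then

$$|u|^2-|u^+|^2=2\xi^T\nabla F_k(\xi)+|u^+-u|^2.\tag{13}$$

*Proof:* See Appendix A. ∎

Call a sequence *undisturbed* if $u_k=\mathcal A_k(u_{k-1})$ for $k\ge1$, with $u_0\in\mathbb R^{np}\times\operatorname{range}\Lambda$. By (12), tracking reduces to the decay of such sequences. Our first bound ignores the curvature drift.

*Lemma 2:* Under Assumption 1, for every $c>0$, every undisturbed sequence satisfies

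$$\sum_{k\ge1}|u_k|^2\le\Big(2T+2\kappa\chi+3\chi+\frac{\kappa\chi}T\Big)|u_0|^2.\tag{14}$$

*Proof:* See Appendix B. ∎

No choice of $T$ reduces the term $2\kappa\chi$. That term allows the estimates to stay far from the minimizer at almost no cost by disagreeing slightly. A persistent disagreement, however, accumulates in the dual variable, so the disagreement must oscillate. The next lemma quantifies how much curvature drift is needed to sustain the oscillation.

*Lemma 3:* There are absolute constants $C_0\ge2$ and $C_1\ge8$ such that, under Assumptions 1 and 3 and for $T\ge C_0T_*$, every undisturbed sequence satisfies

$$\sum_{k\ge1}|u_k|^2\le C_1T|u_0|^2.\tag{15}$$

*Proof:* See Appendix C. ∎

*Theorem 1:* Consider (3) on any connected graph under Assumptions 1–3. Suppose that $T=2c/\mu\ge C_0T_*$, and let $N_0=\lceil4C_1T\rceil$. Then, for all $k\ge1$,

$$e(k)\le2^{-\lfloor(k-1)/N_0\rfloor}|u_0|+3N_0\rho.\tag{16}$$

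In particular, $\mathcal L(c)\lesssim T_*$ for $c=C_0\mu T_*/2$.

*Proof:* The norm of an undisturbed sequence is nonincreasing, so by (15) it halves within $N_0$ steps. This holds from every starting time, since the assumptions are invariant under time shifts. Compare the actual sequence with the undisturbed one issued from $u_k$. Nonexpansiveness gives $|u_{k+N_0}|\le|u_k|/2+N_0\rho$, and hence $|u_{jN_0}|\le2^{-j}|u_0|+2N_0\rho$. The remaining steps in (12) add at most $N_0\rho$. ∎

All the terms in (2) are needed.

*Theorem 2:* Let the graph be vertex-transitive, and let the smallest nonzero eigenvalue of its $n\times n$ Laplacian have multiplicity $\ell\ge2$. Let $p\ge2\ell+3$, $\kappa\ge12$ and $\nu\ge0$. Then, for every $c>0$,

$$\mathcal L(c)\ge\max\{2c/\mu,\ T_*/24\}.\tag{17}$$

If $\nu\ge\sqrt{\kappa/\chi}$, there is moreover a single admissible sequence of quadratic costs, all minimized at $\tilde x^*(k)$, on which $\lim_ke(k)\ge(\kappa-1)\chi\rho$ for every $c>0$.

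*Proof:* See Appendix D. ∎

For a cycle, $\ell=2$ and $p\ge7$ suffices. Only the term $\chi$ in the lower bound uses gradient drift. Under the hypotheses of Theorem 2, and for $\kappa\ge\chi$, the optimal lag passes through four regimes.

| Curvature drift | Order of $\inf_c\mathcal L(c)$ |
|---|---|
| $\nu\le(\kappa\chi)^{-1/2}$ | $\sqrt{\kappa\chi}$ |
| $(\kappa\chi)^{-1/2}\le\nu\le\kappa^{1/2}\chi^{-5/6}$ | $\nu^{1/2}(\kappa\chi)^{3/4}$ |
| $\kappa^{1/2}\chi^{-5/6}\le\nu\le\kappa^{1/2}\chi^{-1/2}$ | $\nu^2\chi^2$ |
| $\nu\ge\kappa^{1/2}\chi^{-1/2}$ | $\kappa\chi$ |

Thus changing curvature can square the lag. The next theorem shows that the agents can avoid this by ignoring most of their observations.

*Theorem 3:* Consider any connected graph under Assumptions 1 and 2 only. Run Algorithm 1 with $2c/\mu=T=C_0(\chi+\sqrt{\kappa\chi})$ and $N=\lceil4C_1T\rceil$. The error with respect to the current minimizer satisfies

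$$\limsup_{k\to\infty}e(k)\le3N\rho\lesssim(\chi+\sqrt{\kappa\chi})\,\rho.\tag{18}$$

*Proof:* Define $u_k$ relative to the stored costs, and let $U_j$ be the norm of the state just after the $j$th change of stored costs. Within a block the sequence is undisturbed and the shapes are constant. By Lemma 3 with $\nu=0$, its norm halves over the block. A change of stored costs adds a sum of $N$ vectors $w_k$, so $U_{j+1}\le U_j/2+N\rho$ and $\limsup_jU_j\le2N\rho$. During block $j$, the error with respect to the stored minimizer is at most $U_j$. That minimizer is within $N\rho$ of the current one. ∎

On the single sequence in Theorem 2, holding therefore improves on (3), however (3) is tuned, by a factor of order at least $\min\{\kappa,\sqrt{\kappa\chi}\}$.

*Remark 1:* The effect requires the absence of local strong convexity. If each $f_i^k$ is $\mu d_i$-strongly convex, (13) gives $\sum_k|\xi_k|^2\le T|u_0|^2/2$ for undisturbed sequences. Together with (23) below and the proof of Theorem 1, this yields a lag $O(\chi+\sqrt{\kappa\chi})$ at $T=\chi+\sqrt{\kappa\chi}$, whatever $\nu$ is.

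*Remark 2:* Suppose that $|\mathcal A_k(u)|\le(1-\delta)|u|$ for all costs satisfying Assumption 1. Then (12) gives $\mathcal L(c)\le1/\delta$ for every $\nu$. In the setting of Theorem 2, this forces $1/\delta\ge(\kappa-1)\chi$. Hence no one-step contraction in the norm of [1] can give Theorem 1 when $T_*\ll\kappa\chi$.

## IV. Tracking With Random Measurements

The lower bound uses specially designed Hessians, but a similar loss occurs in the model of [1, Case 2], which we now analyze in dimension $p\ge2$. Agent $i$ observes $y_i(k)=H_i(k)\tilde x_0(k)+\epsilon_i(k)$ and has the cost $f_i^k(\tilde x)=\frac12(H_i(k)\tilde x-y_i(k))^2$. The signal $\tilde x_0(k)$ is deterministic. The rows $H_i(k)\in\mathbb R^{1\times p}$ are standard Gaussian, the noises are integrable with mean zero, and all of these variables are independent.

*Proposition 1:*

(a) Let $\tilde x_0(k)=kv$. On every connected graph and for every $c>0$, the iterates of (3) satisfy, at every agent $i$,

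$$\lim_{k\to\infty}\mathbb E[\tilde x_0(k)-x_i(k)]=t_{\rm d}\,v,\qquad t_{\rm d}=\frac{m}{\sum_jd_j\beta_j/(p-\beta_j)}>p-1,\tag{19}$$

where $\beta_j=\mathbb E\big[|H|^2/(2cd_j+|H|^2)\big]$ for a standard Gaussian row $H$.

(b) Suppose that the graph is regular, $n\ge36p$, there is no noise, and $|\tilde x_0(k)-\tilde x_0(k-1)|\le\rho$. For suitable $c$ and $N$, depending only on the graph and $p$, the error of Algorithm 1 with respect to $\tilde x_0(k)$ satisfies

$$\limsup_{k\to\infty}\mathbb E\,e(k)\lesssim\Big(\chi+\sqrt{\chi(p+\ln n)}\Big)\rho.\tag{20}$$

*Proof:* See Appendix E. ∎

For comparison, consider an isolated agent that projects its estimate onto each new measurement hyperplane. Its mean error obeys $\bar e_k=(1-1/p)(\bar e_{k-1}+v)$, so its mean delay is $p-1$. By (19), no network and no constant penalty improve on that delay when fresh costs are used. On regular expanders with $n\ge36p$ and $\ln n=O(p)$, holding the noiseless measurements reduces the error to $O(\sqrt p\,\rho)$.

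## V. Conclusion

When only the sum of the costs is strongly convex, the tracking performance of the dynamic ADMM depends on how fast the local curvature changes. We bounded this dependence by (2) on all connected graphs and proved the bound sharp, up to absolute constants, under the hypotheses of Theorem 2. Holding the costs removes the dependence without additional work per slot. Our lower bounds concern (3) with a constant penalty. They do not cover adaptive penalties or general graphs, and we do not claim that holding is optimal among all algorithms.

## Appendix A: Proof of Lemma 1

Since $L_ux^*(k)=2Dx^*(k)$, the first equation of (3) can be written as

$$\begin{aligned}&\nabla f^k(x(k))-\nabla f^k(x^*(k))+2cD[x(k)-x^*(k)]\\&\qquad=cL_u[x(k-1)-x^*(k)]-[\phi(k-1)+\nabla f^k(x^*(k))].\end{aligned}$$

Multiply this equation and the dual update by $D^{-1/2}/(2c\sqrt m)$. The result is $u_k=\mathcal A_k(u_{k-1}+w_k)$, where

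$$w_k=\Big[\frac{D^{1/2}[x^*(k-1)-x^*(k)]}{\sqrt m};\ \frac{S^\dagger D^{-1/2}G_k}{2c\sqrt m}\Big],\qquad G_k=\nabla f^k(x^*(k))-\nabla f^{k-1}(x^*(k-1)).$$

The first block has norm $|\tilde x^*(k)-\tilde x^*(k-1)|$. Since $G_k\in\operatorname{range}L_o$, the second has squared norm $G_k^TL_o^\dagger G_k/(2c^2m)\le|G_k|^2/(2c^2m\gamma_L)$. Thus $|w_k|\le\rho$.

In (11), $\xi^T\nabla F_k(\xi)\ge0$ and $B^2+S^2=I$ give $|\xi|\le|Bz-S\alpha|\le|u|$. This completes the proof of (12).

Next write $u^+=[z^+;\alpha^+]$. Substituting $\xi=Bz^++S(\alpha^+-\alpha)$ in (11) gives

$$\nabla F_k(\xi)+B(z^+-z)+S\alpha^+=0.\tag{21}$$

The inner product with $\xi$ is $\xi^T\nabla F_k(\xi)+(u^+)^T(u^+-u)=0$, which is (13). The same computation for the difference of two inputs, with the monotonicity of $\nabla F_k$, proves nonexpansiveness. ∎

## Appendix B: Proof of Lemma 2

Replacing $F_k(v)$ by $F_k(tv)/t^2$ preserves all its stated properties, so we may assume $|u_0|=1$. Let $\xi_k$ be the solution of (11) at step $k\ge1$, and let $g_k=\nabla F_k(\xi_k)$. Define $\Phi(v)=\sum_kF_k(v_k)$ for sequences $v$.

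Summing (13) gives $\langle g,\xi\rangle\le1/2$ and $\sum_{k\ge1}|u_k-u_{k-1}|^2\le1$. By convexity, cocoercivity, and $S\xi_k=\alpha_k-\alpha_{k-1}$,

$$\Phi(\xi)\le\tfrac12,\qquad\|g\|^2\le\tfrac a2,\qquad\|S\xi\|^2\le1,\qquad\|P^\perp\xi\|^2\le\chi.\tag{22}$$

Since $\alpha_k\in\operatorname{range}\Lambda$, (21) gives

$$\|\alpha\|^2\le\chi\|S\alpha\|^2\le\chi(a+2).\tag{23}$$

For any vector $v$, smoothness and $|\nabla F_k(v)|^2\le2aF_k(v)$ imply

$$F_k(Pv)\le F_k(v)+|\nabla F_k(v)||P^\perp v|+\tfrac a2|P^\perp v|^2\le2F_k(v)+a|P^\perp v|^2.$$

Hence, by (10), every sequence $v$ satisfies

$$\|Pv\|^2\le2T\big(2\Phi(v)+a\|P^\perp v\|^2\big).\tag{24}$$

Taking $v=\xi$ gives $\|P\xi\|^2\le2T+2\kappa\chi$. Now $\sum_{k\ge1}|u_k|^2\le\|\xi\|^2+\|\alpha\|^2$, and (14) follows. ∎

## Appendix C: Proof of Lemma 3

If $T\ge\kappa\chi$, then (14) gives (15) with $C_1=8$. We may therefore assume

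$$T\ge C_0\big(\chi+\sqrt{\kappa\chi}+\nu^{1/2}(\kappa\chi)^{3/4}+\nu^2\chi^2\big).\tag{25}$$

The constants hidden in $\lesssim$ below do not depend on $C_0\ge2$, which is chosen at the end.

Keep the notation and normalization of Appendix B, and rename the initial state $[z^\circ;\alpha^\circ]$. Extend $\xi,g,z,\alpha$ by zero to $k\le0$, and set $F_k=F_1$ there. Then (10) and $g_k=\nabla F_k(\xi_k)$ hold for all $k\in\mathbb Z$. All these sequences are square summable by Appendix B. With $\delta_1$ the unit impulse at $k=1$, the recursion reads

$$g+B^2\Delta\xi+S\alpha=\delta_1Bz^\circ,\qquad\Delta\alpha=S\xi+\delta_1\alpha^\circ.\tag{26}$$

We also have $|\xi_k|\le1$ for all $k$, and

$$\|\Delta\xi\|^2=\|\Delta z\|^2+\|\Delta S\xi\|^2\le2+4=6.\tag{27}$$

The proof averages $\xi$ over two time scales. The first fact controls the effect of averaging on the cost.

*Fact 1:* For every $v\in\ell_2(\mathbb Z)$ and every probability distribution $(\lambda_j)$ on $\mathbb Z$,

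$$\Phi(\lambda*v)\le2\Phi(v)+\frac\nu T\|v\|\sum_j\lambda_j|j|\,\|v-\sigma^jv\|.\tag{28}$$

*Proof:* Fix $j$ and let $E_k=F_k-F_{k-j}$. By (10), $|\nabla E_k(w)|\le\nu|j||w|/T$. Integrating along segments and using the Cauchy–Schwarz inequality,

$$\begin{aligned}\Phi(\sigma^jv)+\Phi(\sigma^{-j}v)-2\Phi(v)&=\sum_k[E_k(v_{k-j})-E_k(v_k)]\\&\le\frac{\nu|j|}T\sum_k\frac{|v_k|+|v_{k-j}|}2|v_k-v_{k-j}|\le\frac{\nu|j|}T\|v\|\|v-\sigma^jv\|.\end{aligned}$$

Drop $\Phi(\sigma^{-j}v)\ge0$ and apply Jensen's inequality. ∎

We now choose the two averages. Write $\hat v(\omega)=\sum_kv_ke^{-\mathrm i\omega k}$ and $s=1-e^{-\mathrm i\omega}$. Put $\Omega=\sqrt\gamma/2\le1/2$. Let $\beta(\omega)=\sqrt{2/\Omega}\cos(\pi\omega/\Omega)$ for $|\omega|\le\Omega/2$, and let $\beta$ vanish elsewhere. Define

$$h_j=\frac1{2\pi}\Big|\int\beta(\omega)e^{\mathrm ij\omega}d\omega\Big|^2.$$

By Parseval's identity, $\sum_jh_j=\int\beta^2=1$ and $\sum_jj^2h_j=\int(\beta')^2=4\pi^2\chi$. The transform $\hat h$ is the autocorrelation of $\beta$. Hence $0\le\hat h\le1$ on $[-\pi,\pi]$, and $\hat h(\omega)=0$ for $\Omega<|\omega|\le\pi$.

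For the second average, set

$$W=\frac{\kappa\chi}T+\sqrt\chi,\qquad r_j=\frac{W^j}{(1+W)^{j+1}}\quad(j\ge0).$$

We have $W\ge1$ and $W\ge a\chi$, and (25) gives $W\le T$. The geometric distribution $r$ satisfies

$$\hat r=\frac1{1+Ws},\quad|s\hat r|\le\frac1W,\quad\|r\|^2=\frac1{1+2W},\quad\sum_jjr_j=W,\quad\sum_jj^2r_j\le3W^2.$$

Define

$$\eta=h*\xi,\qquad y=r*\eta,\qquad Y=1+\Phi(y).$$

Then $\eta-y=W\Delta y$, and $Y\le1+a\|\xi\|^2/2$ is finite.

*Fact 2:* The averaged sequences have small disagreement:

$$\|P^\perp\eta\|^2\lesssim W,\qquad\|P^\perp y\|^2\lesssim\chi/W.\tag{29}$$

*Proof:* Eliminating $\hat\alpha$ from the transform of (26) gives

$$(s^2B^2+S^2)\hat\xi=-s\hat g+e^{-\mathrm i\omega}(sBz^\circ-S\alpha^\circ).$$

For $|\omega|\le\Omega$ we have $|s|^2\le\gamma/4$. Thus $|s^2(1-\lambda)+\lambda|\ge3\lambda/4$ for every nonzero eigenvalue $\lambda$ of $\Lambda$, and

$$|P^\perp\hat\xi|\le\tfrac43\big(\chi|s||\hat g|+\chi|s|+\sqrt\chi\big)\le\tfrac43\chi|s||\hat g|+2\sqrt\chi.$$

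Multiply by $\hat h$, or by $\hat h|\hat r|$, and take $L^2$ norms. Using (22),

$$\|P^\perp\eta\|\lesssim\sqrt{a\chi}+\chi^{1/4},\qquad\|P^\perp y\|\lesssim\frac{\chi\sqrt a}W+\sqrt{\frac\chi W}.$$

Both claims follow from $W\ge a\chi$ and $W\ge\sqrt\chi$. ∎

*Fact 3:* We have

$$\|\eta-y\|^2\lesssim WY,\qquad\|\xi\|^2\lesssim TY.\tag{30}$$

*Proof:* Convexity of each $F_k$ gives

$$\langle g,y\rangle\le\Phi(y)-\Phi(\xi)+\langle g,\xi\rangle\le Y.$$

By (22) and (29), $|\langle g,P^\perp y\rangle|\lesssim\sqrt{a\chi/W}\le1$. Projecting (26) gives $Pg=-\Delta P\xi+\delta_1Pz^\circ$. Moreover $|y_1|\le1$, since $y_1$ is an average of the $\xi_k$. Therefore

$$-\langle\Delta P\xi,Py\rangle\lesssim Y.$$

The identities $\operatorname{Re}s=|s|^2/2$ and $\operatorname{Re}s^2=-|s|^2\cos\omega$ give

$$-\langle\Delta P\xi,Py\rangle=\frac1{2\pi}\int_{-\Omega}^{\Omega}\frac{(W\cos\omega-\frac12)|s|^2}{|1+Ws|^2}\,\hat h\,|P\hat\xi|^2d\omega.$$

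On this interval, $W\cos\omega-\frac12\ge3W/8$ and $\hat h\ge\hat h^2$. The right side is thus at least $\frac3{8W}\|P(\eta-y)\|^2$. Since also $\|P^\perp(\eta-y)\|\le2\|P^\perp\eta\|\lesssim\sqrt W$, the first claim follows.

For the second claim, (27) gives $\|\xi-\eta\|\le\sqrt6\sum_jh_j|j|\lesssim\sqrt\chi$. By (24) and (29), $\|Py\|^2\lesssim TY$ and $\|P^\perp y\|^2\lesssim\chi$. Write $\xi=(\xi-\eta)+(\eta-y)+y$ and use $\chi,W\le T$. ∎

It remains to bound $Y$. Apply (28) to $\xi$ with the kernel $h$. Using (27), (30) and $T\ge\nu^2\chi^2$,

$$\Phi(\eta)\lesssim1+\frac{\nu\chi}T\|\xi\|\lesssim1+\frac{\nu\chi}{\sqrt T}\sqrt Y\lesssim\sqrt Y.$$

Next, for $j\ge0$,

$$\|\eta-\sigma^j\eta\|\le2\|\eta-y\|+j\|\Delta y\|=(2+j/W)\|\eta-y\|.$$

Applying (28) to $\eta$ with the kernel $r$, and using $\|\eta\|\le\|\xi\|$, gives

$$\Phi(y)\le2\Phi(\eta)+\frac{5\nu W}T\|\xi\|\|\eta-y\|.$$

Together with (30), this yields an absolute constant $C$ such that

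$$Y\le C\big(\sqrt Y+\theta Y\big),\qquad\theta^2=\frac{\nu^2W^3}T.$$

By (25),

$$\theta^2\le4\Big(\frac{\nu^2(\kappa\chi)^3}{T^4}+\frac{\nu^2\chi^{3/2}}T\Big)\le\frac8{C_0}.$$

Choose $C_0\ge32C^2$. Then $C\theta\le1/2$, and so $Y\le4C^2$. Now (30) gives $\|\xi\|^2\lesssim T$, while (23) gives $\|\alpha\|^2\le W+2\chi\lesssim T$. This proves (15). ∎

## Appendix D: Proof of Theorem 2

Let $d$ be the common degree. Evaluate a suitably scaled orthogonal basis of the $\gamma$-eigenspace at the nodes, to obtain vectors $\psi_i\in\mathbb R^\ell$ with

$$\sum_i\psi_i=0,\qquad\frac1n\sum_i\psi_i\psi_i^T=\frac{I}{\ell},\qquad|\psi_i|=1.$$

The last property holds because the projection onto the eigenspace commutes with graph automorphisms and so has a constant diagonal.

It suffices to treat $p=2\ell+3$, since further coordinates can be given the fixed cost $\mu d|\cdot|^2/2$. Identify $\mathbb R^p$ with $\mathbb R\times\mathbb C\times\mathbb C^\ell$, and write $v=(v_0,v_1,v_2)$.

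Except for a linear term in Instance 2, our costs are $f_i^k(\tilde x)=\mu d\,J_i^k(\tilde x-\tilde x^*(k))$ for nonnegative quadratic forms $J_i^k$. They satisfy Assumptions 1 and 3 if

$$\nabla^2J_i^k\preceq\kappa I,\qquad\frac1n\sum_i\nabla^2J_i^k\succeq I,\qquad-\nu I\preceq\nabla^2J_i^k-\nabla^2J_i^{k-1}\preceq\nu I.\tag{31}$$

For quadratic costs $\mathcal A_k$ is linear, so the difference of two trajectories is undisturbed and tends to zero by Lemma 2. It is therefore enough to exhibit one trajectory with a large constant error.

For $\omega\in(0,\pi)$, put $\zeta=e^{\mathrm i\omega}$, $s=1-\bar\zeta$ and $Z=(1-\gamma)s+\gamma/s$. Note that $\operatorname{Re}s>0$ and $\operatorname{Re}Z>0$. We look for trajectories

$$x_i(k)=\tilde x^*(k)+(t_0,\ t_1\zeta^k,\ t_2\zeta^k\psi_i),\qquad\phi_i(k)=2cd\,(0,\ 0,\ \gamma t_2\zeta^k\psi_i/s),$$

with $t_0\in\mathbb R$ and $t_1,t_2\in\mathbb C$. They satisfy the dual update, and $e(k)^2=t_0^2+|t_1|^2+|t_2|^2$. Equation (4) becomes

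$$\frac{\nabla f_i^k(x_i(k))}{2cd}+\Delta\tilde x^*(k)+(0,\ st_1\zeta^k,\ Zt_2\zeta^k\psi_i)=0.\tag{32}$$

We use repeatedly that $|t+X|\ge\max\{t,|X|\}$ when $t>0$ and $\operatorname{Re}X\ge0$.

*Instance 1.* Take $J_i^k(v)=|v|^2/2$ and $\Delta\tilde x^*(k)=(-\rho,0,0)$. Then $t_0=T\rho$ and $t_1=t_2=0$ solve (32). Hence $\mathcal L(c)\ge T$.

*Instance 2.* Choose $\omega$ with $|s|^2=\gamma$. Since $s+\bar s=|s|^2$, we get $Z=s+\bar s-\gamma s=\gamma\bar\zeta$. Take

$$J_i(v)=\tfrac12v_0^2+\tfrac12|v_1|^2+|v_2|^2-|\psi_i^Tv_2|^2,$$

which satisfies (31) because $2(1-1/\ell)\ge1$. Let

$$f_i^k(v)=\mu dJ_i(v)-2cd\rho\operatorname{Re}(\bar\zeta^k\psi_i^Tv_2).$$

The linear terms sum to zero, so $\tilde x^*(k)=0$. Since $m=nd$ and $\gamma_L=2d\gamma$, (6) holds with equality. The gradient of $J_i$ vanishes at $(0,0,t_2\zeta^k\psi_i)$, so (32) is solved by $t_0=t_1=0$ and $t_2=\rho/Z$. Hence $\mathcal L(c)\ge\chi$.

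*Instance 3.* Suppose $\nu^2\chi\ge1$, and keep $|s|^2=\gamma$. Let $R^2=\min\{\nu^2\chi,\kappa-1\}$, let $\Delta\tilde x^*(k)=(-\rho,0,0)$, and take

$$J_i^k(v)=\tfrac12|v_1|^2+\tfrac12|Rv_2-\zeta^k\psi_iv_0|^2.$$

The average form is $\frac12(v_0^2+|v_1|^2+R^2|v_2|^2)$. Each Hessian has norm $R^2+1\le\kappa$ and changes by at most $R|s|\le\nu$ per slot. Thus (31) holds.

With $t_1=0$ and $\varepsilon=(Rt_2-t_0)/T$, equation (32) reduces to $R\varepsilon+Zt_2=0$ and $\operatorname{Re}\varepsilon=-\rho$. The first relation gives $\varepsilon=-t_0/(T+R^2/Z)$. The second is then solved by

$$t_0=\frac\rho{\operatorname{Re}[1/(T+R^2/Z)]}\ge\rho\,|T+R^2/Z|\ge R^2\chi\rho.$$

Combining this with Instance 2 when $\nu^2\chi<1$, we obtain for every $\nu$

$$\mathcal L(c)\ge\min\{\nu^2\chi^2,\ (\kappa-1)\chi\}.\tag{33}$$

These costs do not depend on $c$. This proves the last assertion of the theorem, and it also proves (17) when $\nu\ge\sqrt{\kappa/\chi}$.

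*Instance 4.* Suppose $\nu<\sqrt{\kappa/\chi}$. Set

$$K=\max\{1,\nu\sqrt{\kappa\chi}/12\},\qquad R_1=\sqrt K,\qquad R_2=\sqrt{\kappa/12},\qquad\vartheta=R_1/R_2\le1,\qquad\tau=T/3.$$

Now choose $\omega$ with

$$|s|^2=\frac{\vartheta^2\gamma}{1+\vartheta^2(1-\gamma)}\le\vartheta^2\gamma.$$

Using $1/s=\bar s/|s|^2$ and $s+\bar s=|s|^2$, we find $s+\vartheta^2Z=\vartheta^2\gamma$. Consequently

$$\vartheta^4|Z|^2=|\vartheta^2\gamma-s|^2=\vartheta^4\gamma^2+|s|^2(1-\vartheta^2\gamma)\le\vartheta^2\gamma.$$

Define

$$X=s+\frac{R_1^2}{\tau+R_2^2/Z}=s+\vartheta^2Z-\frac{\vartheta^2\tau Z^2}{R_2^2+\tau Z}.$$

The first expression shows that $\operatorname{Re}X>0$. The second shows that

$$|X|\le\vartheta^2\gamma+\frac{\tau\gamma}{R_2^2}=\frac{12K+4T}{\kappa\chi}.\tag{34}$$

If $K>1$, let $\Delta\tilde x^*(k)=(-\rho,0,0)$ and take

$$J_i^k(v)=\tfrac32|R_1v_1-\zeta^kv_0|^2+\tfrac32|R_2v_2-R_1\psi_iv_1|^2.$$

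Each Hessian has norm at most $3(1+2R_1^2+R_2^2)\le\kappa$. It changes per slot by at most $3R_1|s|\le3K\sqrt{12/(\kappa\chi)}\le\nu$. The average form is

$$\tfrac32\big(|R_1v_1-\zeta^kv_0|^2+R_1^2|v_1|^2+R_2^2|v_2|^2\big)\ge\tfrac12|v|^2,$$

because $(t-t')^2+t^2\ge(t^2+t'^2)/3$ for real $t,t'$. Thus (31) holds.

With $\varepsilon_1=(R_1t_1-t_0)/\tau$ and $\varepsilon_2=(R_2t_2-R_1t_1)/\tau$, equation (32) becomes

$$R_2\varepsilon_2+Zt_2=0,\qquad R_1(\varepsilon_1-\varepsilon_2)+st_1=0,\qquad\operatorname{Re}\varepsilon_1=-\rho.$$

Successive elimination gives

$$\varepsilon_2=-\frac{R_1t_1}{\tau+R_2^2/Z},\qquad R_1\varepsilon_1+Xt_1=0,\qquad\varepsilon_1=-\frac{t_0}{\tau+K/X}.$$

As in Instance 3, there is a solution with $t_0\ge K\rho/|X|$.

If $K=1$, take instead the constant forms $J_i(v)=\frac12v_0^2+\frac32|R_2v_2-\psi_iv_1|^2$, which satisfy (31). Let the minimizer follow the circle given by $\Delta\tilde x^*(k)=(0,-\rho\zeta^k,0)$. The same elimination gives $t_0=0$ and $Xt_1=\rho$, so $|t_1|=K\rho/|X|$.

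In both cases, (34) and $T\le\mathcal L(c)$ imply $\mathcal L(c)\,(12K+4\mathcal L(c))\ge\kappa\chi K$. Therefore

$$\mathcal L(c)\ge\min\big\{\kappa\chi/24,\ \sqrt{\kappa\chi K/8}\big\}.\tag{35}$$

If $\mathcal L(c)\ge\kappa\chi/24$, then (17) holds. Otherwise, Instance 2, (33) and (35) give

$$\chi+\sqrt{\kappa\chi}+\nu^{1/2}(\kappa\chi)^{3/4}+\nu^2\chi^2\le(1+\sqrt8+\sqrt{96}+1)\,\mathcal L(c)\le15\,\mathcal L(c),$$

and (17) holds again. ∎

## Appendix E: Proof of Proposition 1

(a) Let $2cd_i\bar x_i(k)$ be the $i$th block of the right side of the first equation in (3). Writing $H=H_i(k)$, the primal update is

$$x_i(k)-\tilde x_0(k)=\Big(I-\frac{H^TH}{2cd_i+|H|^2}\Big)[\bar x_i(k)-\tilde x_0(k)]+\frac{H^T\epsilon_i(k)}{2cd_i+|H|^2}.$$

The vector $\bar x_i(k)$ is independent of the current measurement. By rotational invariance, the matrix in parentheses has mean $(1-\beta_i/p)I=(1+b_i)^{-1}I$, where $b_i=\beta_i/(p-\beta_i)$. The means of the iterates therefore follow (3) for the deterministic costs $cd_ib_i|\tilde x-\tilde x_0(k)|^2$.

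By (4), one trajectory of that system is

$$x_i(k)=\tilde x_0(k)-t_{\rm d}v,\qquad\phi_i(k)=2cd_i(b_it_{\rm d}-1)v.$$

The condition $\sum_i\phi_i=0$ gives $t_{\rm d}=m/\sum_id_ib_i$. The system is linear, so by Lemma 2 every trajectory approaches this one. Finally, $\beta_i<1$ gives $b_i<1/(p-1)$, and hence $t_{\rm d}>p-1$.

(b) We use [13, Theorem II.13]. For a standard Gaussian $n_1\times n_2$ matrix with $n_1\ge n_2$, each of the events

$$\sigma_{\min}\le\sqrt{n_1}-\sqrt{n_2}-t,\qquad\sigma_{\max}\ge\sqrt{n_1}+\sqrt{n_2}+t$$

has probability at most $e^{-t^2/2}$. Apply the first bound to the stacked rows with $t=2$, and the second to each transposed row with $t=\sqrt{2\ln(4n)}$. Since $n\ge36p$, with probability at least $1/2$ at a given time,

$$\sum_iH_i(k)^TH_i(k)\succeq\frac n4I,\qquad\max_i|H_i(k)|\le\sqrt p+1+\sqrt{2\ln(4n)}.$$

On this event, the costs at time $k$ satisfy Assumption 1 with $\mu=1/(4d)$ and a deterministic $\kappa\lesssim p+\ln n$, where $d$ is the common degree. Choose $c$ and $N$ as in Theorem 3 for these values.

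Every local cost is minimized at $\tilde x_0(k)$, so we may use this point as the reference in (9), with zero optimal gradients. The proof of Lemma 1 applies whether or not the event occurs. Thus a block never increases the norm of the state, and it halves that norm with probability at least $1/2$ conditionally on the past.

In the notation of Theorem 3, $\mathbb EU_{j+1}\le\frac34\mathbb EU_j+N\rho$. Hence $\limsup_k\mathbb E\,e(k)\le5N\rho$, which is (20). ∎

## References

[1] Q. Ling and A. Ribeiro, "Decentralized dynamic optimization through the alternating direction method of multipliers," *IEEE Trans. Signal Process.*, vol. 62, no. 5, pp. 1185–1197, 2014.

[2] W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," *IEEE Trans. Signal Process.*, vol. 62, no. 7, pp. 1750–1761, 2014.

[3] A. Makhdoumi and A. Ozdaglar, "Convergence rate of distributed ADMM over networks," arXiv:1601.00194.

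[4] M. Maros and J. Jaldén, "On the Q-linear convergence of distributed generalized ADMM under non-strongly convex function components," arXiv:1805.01660.

[5] M. Maros and J. Jaldén, "On decentralized tracking with ADMM for problems with time-varying curvature," arXiv:1903.06492.

[6] A. Simonetto, "Time-varying convex optimization via time-varying averaged operators," arXiv:1704.07338.

[7] Y. Zhang, E. Dall'Anese, and M. Hong, "Online proximal-ADMM for time-varying constrained convex optimization," arXiv:2005.03267.

[8] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, no. 1, pp. 89–108, 1968.

[9] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, no. 1, pp. 57–95, 2016.

[10] M. Freedman and G. Zames, "Logarithmic variation criteria for the stability of systems with time-varying gains," *SIAM J. Control*, vol. 6, no. 3, pp. 487–507, 1968.

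[11] F. Jakob and A. Iannelli, "Online convex optimization and integral quadratic constraints: An automated approach to regret analysis," arXiv:2503.23600.

[12] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400.

[13] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. Amsterdam: North-Holland, 2001, pp. 317–366.
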